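\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{claim}[equation]{Claim}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{assumption}[equation]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\CCV}{\mathsf{CCV}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Constrained Online Learning without Convexity}
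\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning on a bounded subset of $\R^d$, where an adversary reveals a loss and a constraint after each decision. The learner seeks minimax-optimal regret against the best feasible action together with a small cumulative constraint violation ($\CCV$). For convex losses and quasi-convex constraints on a convex set, Sarkar and Sinha obtained $O(\sqrt T)$ $\Reg$ and $O(\sqrt T)$ $\CCV$ in every fixed dimension. We remove all three convexity assumptions and, at the same time, make the violation sublogarithmic. For arbitrary Lipschitz losses and constraints and every fixed $d\ge2$, our randomized anytime algorithm has $O(\sqrt T)$ $\Reg$ and $O((\log T)^{1-1/d})$ $\CCV$. More generally, if the constraints lie above their linearizations up to an error of order $s\in[1,2]$, the $\CCV$ is $O\big((\log T)^{\frac{d-1}{d-1+s}}\big)$. We prove a matching lower bound for every $s$ and every $d\ge2$. The analysis rests on a new geometric lemma. It divides an arbitrary finite set into anisotropic cells, before any constraint is seen, so that the constraints can cut into only a few cells without paying in a volume potential. We also show that randomization is necessary, and that the logarithmic guarantees for strongly convex losses cannot be extended to non-convex constraints.
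\end{abstract}

\tableofcontents

\section{Introduction}

In online convex optimization, a learner repeatedly picks a point $x_t$ of a compact convex set $\X\subseteq\R^d$ of diameter at most $D$, and then pays $f_t(x_t)$ for an adversarial $G$-Lipschitz convex loss $f_t$. Its regret against the best fixed point can be kept to $O(\sqrt T)$, and this order is optimal \cite{hazan}. In the constrained version of the problem (\textsf{COCO}), each loss arrives with a $G$-Lipschitz function $g_t$, and the learner is also charged the violation $g_t^+(x_t):=\max\{0,g_t(x_t)\}$. The constraints determine the shrinking sets
\[
S_t:=\{x\in\X: g_1(x)\le0,\dots,g_t(x)\le0\}.
\]
We keep the usual hypothesis that makes the benchmark meaningful.

\begin{assumption}[Common feasibility]\label{as:feas}
The set $S_T$ is nonempty.
\end{assumption}

The main theorem of Sarkar and Sinha \cite{SS} concerns gradient descent with projection onto $S_t$ (\textsf{NP-OGD}). For convex $\X$ and quasi-convex constraints, it gives $O(\sqrt T)$ regret and $O_d(\sqrt T)$ total violation for convex losses, and $O(\log T)$ regret and $O_d(\log T)$ total violation for strongly convex losses. Their proof uses convexity throughout, since it is the convexity of $S_t$ that makes the projected path approximately self-contracted. Yet a constraint as simple as ``keep a given distance from this obstacle'' is not quasi-convex. We ask what is achievable when convexity is dropped.

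From now on, $\X\subseteq\R^d$ is \emph{any} compact set of diameter at most $D$, with $d\ge2$, and $f_t,g_t:\X\to\R$ are \emph{any} $G$-Lipschitz functions. A deterministic learner cannot succeed here (Proposition \ref{prop:limits}). So at round $t$ the learner announces a distribution $p_t$ on $\X$, the adversary chooses $f_t$ and $g_t$ knowing $p_t$ and the past, and the action $x_t$ is drawn from $p_t$. Both functions are then revealed. With $\ip{f}{p}:=\E_{x\sim p}f(x)$, the two performance measures are
\begin{equation}\label{eq:metrics}
\Reg_T:=\sum_{t=1}^T\ip{f_t}{p_t}-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),
\qquad
\CCV_T:=\sum_{t=1}^T\ip{g_t^+}{p_t}.
\end{equation}
The positive part is taken inside the expectation, so feasible draws cannot offset infeasible ones. For point masses, \eqref{eq:metrics} is the definition used in \cite{SS}.

The optimal violation turns out to be governed by the following one-sided smoothness property. We write $|\cdot|$ for the Euclidean norm.

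\begin{definition}[Regular constraints]\label{def:reg}
Let $s\in[1,2]$. A $G$-Lipschitz function $g:\X\to\R$ is \emph{$s$-regular} if for every $x\in\X$ there is a slope $a\in\R^d$ with $|a|\le G$ such that
\[
g(y)\ge g(x)+\ip{a}{y-x}-GD^{1-s}|y-x|^s\qquad\text{for all }y\in\X .
\]
\end{definition}

Every $G$-Lipschitz function is $1$-regular, with $a=0$. Hence $s=1$ imposes no restriction. After enlarging $G$ if necessary, Lipschitz weakly convex functions on a convex neighborhood of $\X$ are $2$-regular, and functions with an $(s-1)$-H\"older gradient there are $s$-regular. Each class is closed under finite maxima and under adding constants.

\paragraph{Key algorithmic ideas:}
We follow the regularized leader over distributions on the points that are still feasible. When a constraint deletes points that carry mass, the optimal value of the regularized problem jumps. The jump lowers the regret against every surviving comparator, and it is proportional to the weight of the regularizer. We \emph{reinvest} this gain by doubling the weight. Since the regret cannot fall below $-GDT$, the weight stays polynomial in $T$, and this limits the violation.

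The difficulty lies in the choice of regularizer. It must have bounded range, yet return a constant gain for a small amount $\delta$ of violation, wherever the violation occurs. We build it from truncated entropies over cells whose shapes follow the current feasible set, and we rebuild it when that set has changed too much.

\subsection{Main Results}

\paragraph{1. Upper bounds:}
For arbitrary Lipschitz losses and $s$-regular constraints, Theorem \ref{thm:main} gives an anytime algorithm with
\[
\Reg_T\le100\,GD\sqrt{dT},\qquad \CCV_T\le C_d\,GD\,(\log T)^{\frac{d-1}{d-1+s}} .
\]
Compared with the first part of the main theorem of \cite{SS}, this needs no convexity of the domain, the losses or the constraints, and the violation falls from $\sqrt T$ to $o(\log T)$. The costs are randomization, a factor $\sqrt d$ in the regret, and more computation. Under the hypotheses of \cite{SS} the first two costs disappear, and both parts of their theorem are recovered with a smaller $\CCV$ (Corollary \ref{cor:convex}).

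\paragraph{2. A cell decomposition for arbitrary sets:}
The main technical step is Lemma \ref{lem:cells}. It attaches to every finite set a potential and a sequence of partitions. Until the potential has dropped by one, the number of level-$j$ cells in which the constraints reach height $2^{-j}\delta$ is at most $2^{O(dj)}$. This count does not depend on $\delta$, which is why our bounds carry no $\log\log T$ factor.

\paragraph{3. Lower bounds:}
Theorem \ref{thm:lower} shows that regret $O(T^{1-c})$, for any fixed $c>0$, forces $\CCV_T=\Omega\big((\log T)^{\frac{d-1}{d-1+s}}\big)$, even with convex losses and an oblivious adversary. The minimax violation at optimal regret is therefore
\[
\Theta_d\big((\log T)^{\frac{d-1}{d}}\big)\ \text{ for Lipschitz constraints},\qquad
\Theta_d\big((\log T)^{\frac{d-1}{d+1}}\big)\ \text{ for smooth constraints}.
\]
The second exponent is the one in the lower bound of \cite{SS} for \emph{affine} constraints. Thus passing from convex problems to non-convex losses and smooth non-convex constraints leaves the exponent unchanged.

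\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lllll}
\toprule
\textbf{Reference}&\textbf{Losses}&\textbf{Constraints}&$\Reg$&$\CCV$\\
\midrule
\cite{SV24}&convex&convex&$O(\sqrt T)$&$O(\sqrt T\log T)$\\
\cite{BMV1} ($d=2$)&convex&convex&$O(\sqrt T)$&$O(T^{1/3})$\\
\cite{SS}&convex&quasi-convex&$O(\sqrt T)$&$O(\sqrt T)$\\
\cite{SC}&convex&convex&$O(\sqrt T)$&$O(\sqrt T)$\\
\cite{SS} (lower bound)&convex&affine&$O(T^{1-c})$&$\Omega\big((\log T)^{\frac{d-1}{d+1}}/\log\log T\big)$\\
\textbf{This paper}&arbitrary&arbitrary&$O(\sqrt T)$&$\Theta\big((\log T)^{\frac{d-1}{d}}\big)$\\
\textbf{This paper}&arbitrary&$s$-regular&$O(\sqrt T)$&$\Theta\big((\log T)^{\frac{d-1}{d-1+s}}\big)$\\
\bottomrule
\end{tabular}
\caption{Dependence on $T$ for fixed $d\ge2$. All functions are Lipschitz. The last two rows are for randomized learners.}
\end{table}

\paragraph{Organization.}
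Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} collects two facts about entropies. Section \ref{sec:main} contains the algorithm, the geometric lemma, the main theorem, its convex specialization and the lower bounds. Section \ref{sec:concl} states what remains open.

\section{Related work}\label{sec:related}

Long-term constraints in online convex optimization were studied with primal--dual and penalty methods in \cite{MJY,Guo}. For adversarial convex constraints, Sinha and Vaze \cite{SV24} obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ violation. In \cite{SV25} they reduced the problem to constrained experts on a cover of $\X$, and obtained regret $\tilde O(\sqrt{dT}+T^b)$ with violation $\tilde O(dT^{1-b})$. We also work on a cover, and we discard violating points as in the Active Hedge algorithm of \cite{SS}.

The geometric line of work began with the projection algorithm of Vaze and Sinha \cite{VS}. Balasundaram, Mahendran and Vaze bounded its violation by $O(T^{1/3})$ in the plane \cite{BMV1}, and showed that it can be $\Omega(T^{(d-1)/(2d)})$ \cite{BMV2}. The closest work to ours is \cite{SS}, described above. Our lower bound uses its scheme of geometrically growing phases, each of which attracts the learner to a point and then cuts that point off. Sarkar and Chakrabartty \cite{SC} used nested convex-body chasing to obtain the rates of \cite{SS} with polynomial dependence on $d$. Following \cite{KBV}, they use slack in the cumulative loss to make expensive resets geometrically rare, and our reinvestment rule is in the same spirit. Their lower bound for movement avoids a $\log\log T$ loss by limiting the credit that the learner carries between phases, and ours does likewise.

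Without constraints, randomized learners are known to achieve $O(\sqrt T)$ regret for non-convex Lipschitz losses in fixed dimension; see, e.g., \cite{SN}. Castiglioni et al.\ \cite{Cas} allow non-convex long-term constraints, with a different benchmark and violation bounds polynomial in $T$.

Several of our tools are classical. The regularizer that controls the regret uses chaining \cite{CL}, and shifted multiscale entropies appear in \cite{BCLLM}. Measuring a set through its nearest-point map goes back to Dudley \cite{Dud}. Our local norms are analogues, for non-convex sets, of Macbeath regions as used in \cite{AM}. Playing a region against its polar through their volume product is an idea from polytope approximation \cite{AFM}.

\section{Preliminaries}\label{sec:prelim}

In the proofs of the upper bounds we rescale so that $G=D=1$. The symbols $C_d,c_d$ denote positive constants that depend only on $d$ and may change between occurrences. Logarithms are natural unless a base is shown. We fix $s\in[1,2]$ and put
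\[
m:=1+\frac{d-1}{s}\ge\frac32,\qquad\text{so that}\qquad 1-\frac1m=\frac{d-1}{d-1+s}\ge\frac13 .
\]
For a finite set $Z$, let $\Delta(Z)$ be the set of distributions on $Z$. The Bregman divergence of a differentiable convex function $F$ is $B_F(q,p):=F(q)-F(p)-\ip{\nabla F(p)}{q-p}\ge0$.

\begin{definition}[Truncated entropy]
For $n\ge1$ and $u\in[0,1]$, let $\psi_n(u):=\int_0^u\log(1+nw)\,dw$.
\end{definition}

This function is smooth and convex on $[0,1]$, and
\begin{equation}\label{eq:psi}
0\le\psi_n(u)\le u\log(1+n),\qquad
B_{\psi_n}(0,u)=u-\frac{\log(1+nu)}{n}\ge u-\frac{\log(1+n)}{n}.
\end{equation}
The next lemma is a standard chaining estimate. Appendix \ref{app:chain} proves it.

\begin{lemma}[A regularizer for Lipschitz losses]\label{lem:chain}
For every integer $J\ge1$ there are a finite $2^{-J}$-net $Z\subseteq\X$ of $\X$ and a smooth convex function $\Phi:\Delta(Z)\to[0,2\sqrt d]$ such that
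\[
\ip{f}{p-q}\le\tau B_\Phi(q,p)+\frac{8\sqrt d}{\tau}
\]
for all $1$-Lipschitz $f$, all $p,q\in\Delta(Z)$ and all $\tau>0$.
\end{lemma}

\section{Constrained Learning via Reinvesting FTRL}\label{sec:main}

We first define the geometric objects that the algorithm uses. Fix a violation scale $\delta\in(0,1]$, and set
\[
r:=\delta^{1/s},\qquad \Lambda:=r/\delta,\qquad\text{so that}\qquad 1\le\Lambda\le1/r .
\]
In \emph{magnified coordinates}, $\X$ is replaced by $\X/r$ and a constraint $g$ by $g(r\,\cdot)/\delta$. There, $s$-regularity at $x$ reads
\begin{equation}\label{eq:mag}
g(y)\ge g(x)+\ip{a}{y-x}-|y-x|^s,\qquad |a|\le\Lambda .
\end{equation}
Let $U$ be a nonempty finite subset of $\X$, written in magnified coordinates.

\emph{Potential.} With a constant $\kappa_d$ that is fixed in Claim \ref{cl:count}, let
\[
\nu_\delta(U):=\kappa_d\int_{\R^d}\big(\Lambda-\dist(c,U)\big)^+\,dc .
\]
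Removing points from $U$ cannot increase $\nu_\delta(U)$. The integrand is at most $\Lambda$ and vanishes outside a ball of radius $2/r$. Hence
\begin{equation}\label{eq:range}
0\le\nu_\delta(U)\le C_d\Lambda r^{-d}=C_d\,\delta^{-m}.
\end{equation}

\emph{Local norms.} For every $x\in\R^d$, let
\[
N(x):=\big\{a:\ |a|\le\Lambda,\ \ip{a}{z-x}\le1+|z-x|^2\ \text{ for all }z\in U\big\},\qquad
\|v\|_x:=\max_{a\in N(x)}|\ip{a}{v}| .
\]
Informally, $N(x)$ holds the slopes of the constraints that can pass through $x$ without cutting deeply into $U$. It is compact and convex, and it contains the Euclidean unit ball. So $\|\cdot\|_x$ is a norm and $\|v\|_x\ge|v|$. We denote its unit ball by $M(x)$.

\emph{Cells.} For an integer $j\ge0$, let $\theta_j:=2^{-j}/25$. Choose an unassigned point $x\in U$ as a center, and let its cell consist of all unassigned $y\in U$ with $\|y-x\|_x\le\theta_j$. Repeat until $U$ is exhausted. Call the resulting partition $\cP_j(U)$.

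\emph{Regularizer.} Put $n_j:=2^{(3d+2)j}$ and $\Omega:=\sum_{j\ge1}2^{-j}\log(1+n_j)=O(d)$. Given $J\ge1$, define for $p\in\Delta(U)$ and nonempty $U'\subseteq U$
\begin{align*}
\Psi_U(p)&:=\frac1\Omega\sum_{j=1}^J2^{-j}\sum_{Q\in\cP_j(U)}\psi_{n_j}(p(Q)),\\
\gamma_U(p,U')&:=\frac1\Omega\sum_{j=1}^J2^{-j}\sum_{Q\in\cP_j(U):\,Q\cap U'=\emptyset}B_{\psi_{n_j}}(0,p(Q)).
\end{align*}
By \eqref{eq:psi} and the nonnegativity of Bregman divergences,
\begin{equation}\label{eq:gain}
0\le\Psi_U\le1,\qquad B_{\Psi_U}(q,p)\ge\gamma_U(p,U')\ge0\quad\text{for all }q\in\Delta(U').
\end{equation}

Algorithm \ref{alg} describes one \emph{block} of at most $2^J$ rounds. The full algorithm, \textsf{Reinvesting FTRL}, runs fresh blocks with $J=1,2,4,8,\dots$ in succession. It does not need to know $T$.

\begin{algorithm}[H]
\caption{One block of \textsf{Reinvesting FTRL}}\label{alg}
\begin{algorithmic}[1]
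\Require Integer $J\ge1$, regularity order $s$.
\State Take $Z$ and $\Phi$ from Lemma \ref{lem:chain}. Set $\delta\gets J^{-1/m}$, $Z_0\gets Z$, $U\gets Z$, $\beta\gets1$, $\Gamma\gets0$.
\For{$t=1,\dots,2^J$}
\State Play a minimizer $p_t$ over $\Delta(Z_{t-1})$ of
\[
\cL_t(p):=\sum_{\tau<t}\ip{f_\tau}{p}+\sqrt t\,\Phi(p)+\beta\,\Psi_U(p).
\]
\State Observe $f_t,g_t$. Put $\hat g_t:=g_t-2^{-J}$ and $Z_t\gets\{z\in Z_{t-1}:\hat g_t(z)\le0\}$.
\State Set $\gamma_t\gets\gamma_U(p_t,Z_t)$ and $\Gamma\gets\Gamma+\gamma_t$.
\If{$\Gamma\ge3$}
\State $\beta\gets2\beta$, $U\gets Z_t$, $\Gamma\gets0$. \Comment{the phase ends in a doubling}
\ElsIf{$\nu_\delta(U)-\nu_\delta(Z_t)\ge1$}
\State $\beta\gets\beta/2$, $U\gets Z_t$, $\Gamma\gets0$. \Comment{the phase ends in a halving}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A net point within distance $2^{-J}$ of $S_T$ is never deleted. So the sets $Z_t$ are nonempty under Assumption \ref{as:feas}.

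\begin{remark}[Computation]
Each round solves a convex program over a net of $T^{O(d)}$ points. This is far more expensive than the projection in \textsf{NP-OGD}. Our results concern the attainable rates, and we make no claim of practical efficiency.
\end{remark}

\subsection{Bounding the Number of Damaged Cells}

The following lemma is purely geometric. It assumes nothing about the shape of $U$.

\begin{lemma}[Cell lemma]\label{lem:cells}
Let $\delta\in(0,1]$, and let $\emptyset\ne U'\subseteq U\subseteq\X$ be finite. Call a function \emph{admissible} if it is $s$-regular and nonpositive on $U'$.
\begin{enumerate}
\item[(a)] If some admissible $g$ has $\max_Ug\ge\delta$, then $\nu_\delta(U)-\nu_\delta(U')\ge1$.
\item[(b)] Suppose $\nu_\delta(U)-\nu_\delta(U')<1$. Call a cell $Q\in\cP_j(U)$ \emph{damaged} if some admissible $g$ has $\max_Qg\ge2^{-j}\delta$. Then every damaged cell is disjoint from $U'$, and $\cP_j(U)$ has at most $n_j$ damaged cells.
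\end{enumerate}
\end{lemma}

\paragraph{Proof outline:}
When a violated point $x$ is deleted, the distance to the remaining set increases on a region $W(x)$, which is a small copy of $N(x)$. The cell of $x$ has the shape of $M(x)$. These two shapes are polar up to symmetrization, so the product of their volumes is bounded below. We then show that all cells whose regions contain a given point $c$ lie in one thin slab. The volume of that slab is controlled by the increase of the distance at $c$. Integrating over $c$ counts the cells.

We use magnified coordinates throughout this subsection. The first step is to show that the local norms vary slowly.

\begin{claim}\label{cl:slow}
If $x,y\in\R^d$ and $\|y-x\|_x\le\frac12$, then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le4\|\cdot\|_x$.
\end{claim}

\begin{proof}
Note that $|y-x|\le\frac12$. For $a\in N(x)$ and $z\in U$,
\[
\ip{a}{z-y}\le\tfrac32+|z-x|^2\le2+2|z-y|^2 .
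\]
Thus $a/2\in N(y)$, which gives the first inequality. Next let $a\in N(y)$ and $h:=\max\{0,\ip{a}{y-x}\}$. For $z\in U$,
\[
\ip{a}{z-x}\le1+|z-y|^2+h\le\tfrac32+h+2|z-x|^2\le(2+h)(1+|z-x|^2).
\]
Thus $a/(2+h)\in N(x)$. It follows that $h/(2+h)\le\|y-x\|_x\le\frac12$, so $h\le2$ and $a/4\in N(x)$.
\end{proof}

For a cell $Q\in\cP_j(U)$ with center $x_Q$, define its \emph{core} $K_Q:=x_Q+\frac{\theta_j}{9}M(x_Q)$.

\begin{claim}\label{cl:core}
The cores of the cells of $\cP_j(U)$ are pairwise disjoint. For every cell $Q$ and every $x\in Q$,
\[
Q\cup K_Q\subseteq x+8\theta_jM(x),\qquad \vol(K_Q)\,\vol(N(x))\ge c_d\,2^{-jd}.
\]
\end{claim}

\begin{proof}
Suppose $w\in K_Q\cap K_{Q'}$, where $Q$ was formed before $Q'$. Claim \ref{cl:slow} gives $\|\cdot\|_{x_Q}\le2\|\cdot\|_w\le8\|\cdot\|_{x_{Q'}}$. Hence $\|x_{Q'}-x_Q\|_{x_Q}\le\theta_j/9+8\theta_j/9=\theta_j$. Then $x_{Q'}$ would have been assigned to $Q$, a contradiction.

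Now let $x\in Q$. Every point of $Q\cup K_Q$ is within $2\theta_j$ of $x$ in the norm $\|\cdot\|_{x_Q}$, and $\|\cdot\|_x\le4\|\cdot\|_{x_Q}$. This proves the inclusion. Also $M(x_Q)\supseteq\frac12M(x)$, so $\vol K_Q\ge(\theta_j/18)^d\vol M(x)$.

It remains to show that $\vol M(x)\vol N(x)\ge c_d$. Choose $a_1,\dots,a_d\in N(x)$ maximizing $V:=|\det(a_1,\dots,a_d)|$. The simplex with vertices $0,a_1,\dots,a_d$ lies in $N(x)$, so $\vol N(x)\ge V/d!$. By Cramer's rule, every $a\in N(x)$ is a combination of the $a_i$ with coefficients in $[-1,1]$. So $M(x)$ contains $\{v:|\ip{a_i}{v}|\le1/d\text{ for all }i\}$, whose volume is $(2/d)^d/V$.
\end{proof}

Call $x\in U$ \emph{$j$-exposed} if there is $a\in2N(x)$ such that
\begin{equation}\label{eq:exposed}
2^{-j}+\ip{a}{y-x}\le|y-x|^s\qquad\text{for all }y\in U'.
\end{equation}

\begin{claim}\label{cl:count}
The constant $\kappa_d$ can be chosen so that the following holds for all finite $U\supseteq U'\neq\emptyset$ and all $j\ge0$. A cell of $\cP_j(U)$ that contains a $j$-exposed point is disjoint from $U'$. The number of such cells is at most $n_j\big(\nu_\delta(U)-\nu_\delta(U')\big)$.
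\end{claim}

\begin{proof}
Write $\lambda:=2^{-j}$, and let $x$ be $j$-exposed with slope $a$. If $y$ is in the cell of $x$, then $|y-x|\le\|y-x\|_x\le8\theta_j<1$. Hence $|y-x|^s-\ip{a}{y-x}\le24\theta_j<\lambda$, and \eqref{eq:exposed} shows that $y\notin U'$. This proves the first assertion. For the second, write $\rho(c):=\dist(c,U)$ and $\rho'(c):=\dist(c,U')$.

\emph{Step 1: each exposed point lowers the potential on a region.} Define
\[
W(x):=x+\frac{\lambda}{16}\,a+\frac{\lambda^2}{64}\,N(x).
\]
Take $c\in W(x)$, so that $2(c-x)=\frac\lambda8a+\frac{\lambda^2}{32}b$ for some $b\in N(x)$. Since $N(x)$ is convex and contains $0$, $a/2$ and $b$,
\begin{equation}\label{eq:inside}
4(c-x)=\frac\lambda2\cdot\frac a2+\frac{\lambda^2}{16}\,b\in N(x).
\end{equation}
Let $y\in U'$ and $v:=y-x$. We have $|v|^s\le\max\{|v|,|v|^2\}\le\lambda/2+|v|^2/\lambda$. So \eqref{eq:exposed} and the definition of $N(x)$ give, respectively,
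\[
|v|^2-\ip{\lambda a}{v}\ge\lambda^2/2,\qquad |v|^2-\ip{b}{v}\ge-1 .
\]
Add these with weights $1/8$ and $\lambda^2/32$, whose sum is less than one. This yields
\[
|c-y|^2-|c-x|^2=|v|^2-\ip{2(c-x)}{v}\ge\frac{\lambda^2}{16}-\frac{\lambda^2}{32}=\frac{\lambda^2}{32}.
\]
As $\rho(c)\le|c-x|$, we obtain
\[
\rho'(c)\ge\sqrt{\rho(c)^2+\lambda^2/32}\ge\rho(c)+\frac{\lambda^2}{64(1+\rho(c))}.
\]
The right side is less than $\Lambda$, because $\rho(c)\le\Lambda/4$ by \eqref{eq:inside} and $\Lambda\ge1$. Therefore
\begin{equation}\label{eq:drop}
(\Lambda-\rho(c))^+-(\Lambda-\rho'(c))^+\ge\frac{\lambda^2}{64(1+\rho(c))}\qquad\text{for all }c\in W(x).
\end{equation}

\emph{Step 2: overlapping regions come from one slab.} Let $Q_1,\dots,Q_k$ be the cells that contain $j$-exposed points, and choose one such point $x_i$ in each. Fix $c\in\bigcup_iW(x_i)$, and fix a chosen point $x$ with $c\in W(x)$. Suppose also $c\in W(x_i)$, and put $u:=x_i-x$. Both $x$ and $x_i$ belong to $U$, so \eqref{eq:inside} gives
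\[
4\ip{c-x}{u}\le1+|u|^2,\qquad -4\ip{c-x_i}{u}\le1+|u|^2 .
\]
The sum of these is $4|u|^2\le2+2|u|^2$, so $|u|\le1$. Since $\ip{c-x}{u}=|u|^2+\ip{c-x_i}{u}$, the same two inequalities give $|\ip{c-x}{u}|\le\frac12$.

Every $v\in M(x_i)$ has $|v|\le1$ and, by \eqref{eq:inside}, $|\ip{c-x_i}{v}|\le\frac14$. Hence $|\ip{c-x}{v}|\le\frac54$. By Claim \ref{cl:core},
\[
K_{Q_i}\subseteq x_i+M(x_i)\subseteq\{y:\ |y-x|\le2,\ |\ip{c-x}{y-x}|\le2\}.
\]
The last set does not depend on $i$, and its volume is at most $C_d/(1+|c-x|)$. The cores are disjoint and $|c-x|\ge\rho(c)$, so
\begin{equation}\label{eq:overlap}
\sum_{i:\,c\in W(x_i)}\vol K_{Q_i}\le\frac{C_d}{1+\rho(c)} .
\end{equation}

\emph{Step 3: integration.} By Claim \ref{cl:core}, $\vol K_{Q_i}\vol W(x_i)\ge c_d\lambda^{3d}$. Integrate \eqref{eq:overlap} over $\bigcup_iW(x_i)$ and apply \eqref{eq:drop}, whose left side is nonnegative everywhere. We get
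\[
k\,c_d\lambda^{3d}\le\sum_{i=1}^k\vol K_{Q_i}\vol W(x_i)\le\frac{64C_d}{\lambda^2}\int_{\R^d}\big[(\Lambda-\rho)^+-(\Lambda-\rho')^+\big]\,dc .
\]
The claim follows with $\kappa_d:=64C_d/c_d$, since $n_j=\lambda^{-(3d+2)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
(a) In magnified coordinates, $g(x)\ge1$ at some $x\in U$. Let $a$ be its slope there. By \eqref{eq:mag}, for all $y\in U'$,
\[
1+\ip{a}{y-x}\le|y-x|^s\le1+|y-x|^2 .
\]
Form the local norms and cells for the set $U_0:=U'\cup\{x\}$ in place of $U$. The display shows that $a\in N(x)$ and that $x$ is $0$-exposed for the pair $U_0\supseteq U'$. Claim \ref{cl:count} gives $\nu_\delta(U_0)-\nu_\delta(U')\ge1$. Finally, $\nu_\delta(U)\ge\nu_\delta(U_0)$.

(b) Let $g$ be admissible with $g(x)\ge2^{-j}$ at some $x\in U$, in magnified coordinates, and let $a$ be its slope there. By (a), $g<1$ on $U$. So \eqref{eq:mag} gives $\ip{a}{z-x}\le1+|z-x|^s\le2+|z-x|^2$ for all $z\in U$, and hence $a\in2N(x)$. Since $g\le0$ on $U'$, \eqref{eq:mag} also gives \eqref{eq:exposed}. Thus every damaged cell contains a $j$-exposed point, and Claim \ref{cl:count} applies.
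\end{proof}

\subsection{$\Reg$ and $\CCV$ bounds for \textsf{Reinvesting FTRL}}

Consider the first $n\le2^J$ rounds of a block. Let $\beta_t$ be the value of $\beta$ at the start of round $t$. We define $\beta_{n+1}$ and $\cL_{n+1}$ from the state after round $n$. The negative term in the next lemma is what will limit the number of phases.

\begin{lemma}[$\Reg$ bound]\label{lem:regret}
For every $z\in Z_n$,
\[
\sum_{t=1}^n\big(\ip{f_t}{p_t}-f_t(z)\big)\le19\sqrt{dn}+2-\beta_{n+1}.
\]
In particular, $\beta_{n+1}\le22\sqrt d\,n$.
\end{lemma}

\begin{proof}
Let $V_t$ be the minimum of $\cL_t$ over $\Delta(Z_{t-1})$. Let $\chi_t=1$ if a phase ends at round $t$, and $\chi_t=0$ otherwise. Take $q\in\Delta(Z_t)\subseteq\Delta(Z_{t-1})$. First-order optimality of $p_t$ and \eqref{eq:gain} give
\[
\cL_t(q)\ge V_t+\sqrt t\,B_\Phi(q,p_t)+\beta_t\gamma_t .
\]
Since $\Phi\ge0$ and every $\Psi_U$ takes values in $[0,1]$, we have $\cL_{t+1}(q)\ge\cL_t(q)+\ip{f_t}{q}-\beta_t\chi_t$. Apply Lemma \ref{lem:chain} with $\tau=\sqrt t$ and minimize over $q$:
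\begin{equation}\label{eq:step}
V_{t+1}\ge V_t+\ip{f_t}{p_t}-8\sqrt{d/t}-\beta_t(\chi_t-\gamma_t).
\end{equation}
Consider a completed phase with weight $\beta$, followed by weight $\beta'$. The sum of $\beta_t(\chi_t-\gamma_t)$ over the phase is at most $-2\beta$ if it ends in a doubling, and at most $\beta$ if it ends in a halving. In both cases this bound equals $2(\beta-\beta')$. An unfinished phase contributes at most zero. Hence
\begin{equation}\label{eq:bank}
\sum_{t=1}^n\beta_t(\chi_t-\gamma_t)\le2-2\beta_{n+1}.
\end{equation}
We have $V_1\ge0$. Evaluating $\cL_{n+1}$ at the point mass on $z$ gives $V_{n+1}\le\sum_{t\le n}f_t(z)+3\sqrt{dn}+\beta_{n+1}$. Summing \eqref{eq:step} and using $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ proves the first assertion. The second follows because each term $\ip{f_t}{p_t}-f_t(z)$ is at least $-1$.
\end{proof}

\begin{lemma}[$\CCV$ bound]\label{lem:ccv}
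If every $g_t$ is $s$-regular, then $\sum_{t=1}^n\ip{g_t^+}{p_t}\le C_d\,J^{1-1/m}$.
\end{lemma}

\begin{proof}
Replacing $g_t$ by $\hat g_t$ changes the sum by at most $n2^{-J}\le1$. The functions $\hat g_t$ are $s$-regular.

\emph{Number of phases.} Each phase that ends in a halving lowers $\nu_\delta$ by at least one. By \eqref{eq:range}, there are at most $C_d\delta^{-m}=C_dJ$ halvings. The number of doublings minus the number of halvings is $\log_2\beta_{n+1}\le J+\log_2(22\sqrt d)$, by Lemma \ref{lem:regret}. So the number of phases, including an unfinished one, is $P\le C_dJ$.

\emph{Rounds that end a phase.} Let $h_t:=\max_{Z_{t-1}}\hat g_t^+$. By Assumption \ref{as:feas} and the Lipschitz property, $h_t\le1$. For $u\in(0,1]$, Lemma \ref{lem:cells}(a) at scale $u$ shows that $h_t\ge u$ implies $\nu_u(Z_{t-1})-\nu_u(Z_t)\ge1$. By \eqref{eq:range}, this occurs in at most $C_du^{-m}$ rounds. Since $m\ge3/2$, the rounds that end a phase contribute at most
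\[
\int_0^1\min\{P,C_du^{-m}\}\,du\le P\delta+2C_d\,\delta^{1-m}.
\]

\emph{All other rounds.} Fix a phase, let $U$ be the set it uses, and let $I$ be the set of its rounds with $\chi_t=0$. For $t\in I$ we have $\nu_\delta(U)-\nu_\delta(Z_t)<1$, so $\hat g_t<\delta$ on $U$ by Lemma \ref{lem:cells}(a). Also $\sum_{t\in I}\gamma_t<3$.

For $t\in I$, let $\cH_{t,j}$ be the family of cells of $\cP_j(U)$ that contain a point $z\in Z_{t-1}$ with $\hat g_t(z)\ge2^{-j}\delta$. Lemma \ref{lem:cells}(b) with $U'=Z_t$ shows that these cells miss $Z_t$. As they meet $Z_{t-1}$, the families $\cH_{t,j}$ for different $t$ are disjoint. All their cells are damaged for the choice $U'=Z_{\max I}$. A second use of Lemma \ref{lem:cells}(b) therefore gives
\begin{equation}\label{eq:few}
\sum_{t\in I}|\cH_{t,j}|\le n_j .
\end{equation}
Group the values of $\hat g_t$ into the intervals $[2^{-j}\delta,2^{1-j}\delta)$ for $1\le j\le J$, and then use \eqref{eq:psi}:
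\begin{align*}
\ip{\hat g_t^+}{p_t}
&\le2^{-J}+2\delta\sum_{j=1}^J2^{-j}\sum_{Q\in\cH_{t,j}}p_t(Q)\\
&\le2^{-J}+2\delta\,\Omega\gamma_t+2\delta\sum_{j=1}^J2^{-j}\,|\cH_{t,j}|\,\frac{\log(1+n_j)}{n_j}.
\end{align*}
By \eqref{eq:few}, the sum over $t\in I$ is at most $|I|2^{-J}+6\delta\Omega+2\delta\Omega$.

Altogether the violation is at most $2+(8\Omega+1)P\delta+2C_d\delta^{1-m}$. Substituting $P\le C_dJ$ and $\delta=J^{-1/m}$ completes the proof.
\end{proof}

Adding the blocks gives our main result.

\begin{theorem}[Performance of \textsf{Reinvesting FTRL}]\label{thm:main}
Let $d\ge2$ and $s\in[1,2]$, and let $\X\subseteq\R^d$ be compact with diameter at most $D$. Suppose that the losses are $G$-Lipschitz, the constraints are $s$-regular, and Assumption \ref{as:feas} holds. Then for every such sequence and every $T\ge2$,
\[
\Reg_T\le100\,GD\sqrt{dT},\qquad \CCV_T\le C_d\,GD\,(\log T)^{\frac{d-1}{d-1+s}} .
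\]
In particular, the choice $s=1$ gives $\CCV_T\le C_d\,GD\,(\log T)^{1-1/d}$ for arbitrary $G$-Lipschitz constraints.
\end{theorem}

\begin{proof}
Take $G=D=1$ and fix $x^\star\in S_T$. In a block that runs for $n\le2^J$ rounds, the net point nearest to $x^\star$ survives, and its total loss exceeds that of $x^\star$ by at most one. By Lemma \ref{lem:regret}, the regret of the block against $x^\star$ is at most $22\sqrt{dn}$. The completed blocks have lengths at most $T$, and each is at least twice as long as its predecessor. Including the final block, the regret is at most $22\sqrt{dT}\,\big(1+(1-2^{-1/2})^{-1}\big)\le100\sqrt{dT}$.

A block with parameter $J\ge2$ starts only after one of length $2^{J/2}$ has ended. So every block has $J\le2\log_2T$. The values of $J$ double and $1-1/m\ge1/3$, so the bounds of Lemma \ref{lem:ccv} sum to at most $C_d(\log T)^{1-1/m}$.
\end{proof}

\begin{remark}[The sampled actions]
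The same orders hold with high probability for the draws $x_t\sim p_t$. The variable $Y_t:=g_t^+(x_t)/(GD)$ lies in $[0,1]$. Conditionally on everything before the draw, $\E e^{Y_t}\le\exp((e-1)\E Y_t)$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\alpha$,
\[
\sum_{t\le T}g_t^+(x_t)\le(e-1)\CCV_T+GD\log(1/\alpha).
\]
By the Azuma--Hoeffding inequality, the realized regret is at most $\Reg_T+GD\sqrt{2T\log(1/\alpha)}$ with probability at least $1-\alpha$.
\end{remark}

\subsection{An Application: The Convex Setting}

Our subject is the non-convex problem. We record the convex specialization to show that the method keeps both regret rates of \cite{SS}, with no randomization and no factor $\sqrt d$.

\begin{corollary}\label{cor:convex}
Suppose that $\X$ is convex, the constraints are quasi-convex and $G$-Lipschitz, the losses are convex with subgradients of norm at most $G$, and Assumption \ref{as:feas} holds. A deterministic variant of the algorithm has $\CCV_T\le C_dGD(\log T)^{\frac{d-1}{d+1}}$ and $\Reg_T=O(GD\sqrt T)$. If the losses are $\mu$-strongly convex for a known $\mu>0$, the same $\CCV$ bound is attained with $\Reg_T=O((G^2/\mu)\log T)$.
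\end{corollary}

\begin{proof}
Take $G=D=1$, and let $\mu=0$ in the merely convex case. Give the algorithm the constraint $\dist(\cdot,\{g_t\le0\})$. This function is convex and $2$-regular, has the same feasible set as $g_t$, and dominates $g_t^+$. Write $\bar p$ for the mean of $p$, and play $x_t=\bar p_t$. By Jensen's inequality, it suffices to bound the violation of $p_t$.

For the subgradient $h_t$ of $f_t$ at $x_t$, let $\ell_t(x):=\ip{h_t}{x-x_t}+\frac\mu2|x-x_t|^2$, so that $f_t(x_t)-f_t(z)\le-\ell_t(z)$. Fix $x_0\in\X$. Let $\sigma_t:=\sqrt t$ if $\mu=0$, and $\sigma_t:=0$ otherwise. In Algorithm \ref{alg}, use
\[
\cL_t(p):=\sum_{\tau<t}\ell_\tau(\bar p)+\frac{\sigma_t}{2}|\bar p-x_0|^2+\beta\Psi_U(p).
\]
For $q\in\Delta(Z_t)$ and $v:=\bar q-x_t$, the argument leading to \eqref{eq:step} gives
\[
\cL_{t+1}(q)\ge V_t+\ip{h_t}{v}+\frac{\sigma_t+\mu t}{2}|v|^2-\beta_t(\chi_t-\gamma_t)\ge V_t-e_t-\beta_t(\chi_t-\gamma_t),
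\]
where $e_t:=\min\{1,1/(2\sigma_t+2\mu t)\}$. By \eqref{eq:bank}, the regret of a block against $z\in Z_n$ is at most $\sigma_{n+1}/2+\sum_{t\le n}e_t+2-\beta_{n+1}$. This implies $\beta_{n+1}\le5n$. The proof of Lemma \ref{lem:ccv} depends on the objective only through the bound on $\beta_{n+1}$, so it applies unchanged. Now add the blocks as in Theorem \ref{thm:main}. When $\mu>0$, use that the values of $J$ sum to $O(\log T)$, and that $\mu D\le2G$ when $D$ is the exact diameter.
\end{proof}

\subsection{Lower bounds}

We now show that the exponent in Theorem \ref{thm:main} is the right one for every $s$ and $d$. The learner may use any internal randomness.

\begin{theorem}[$\CCV$ lower bound]\label{thm:lower}
Let $d\ge2$, $s\in[1,2]$, $\X=[0,1]^d$, $D=\sqrt d$ and $G=6\sqrt d$. Let $1\le R\le T/64$. Suppose that an algorithm has expected regret at most $R$ on every fixed sequence of $T$ convex $G$-Lipschitz losses and $s$-regular constraints satisfying Assumption \ref{as:feas}. Then on some such sequence,
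\[
\E\sum_{t=1}^Tg_t^+(x_t)\ge\frac14\Big\lfloor\log_{16}\frac{T}{4R}\Big\rfloor^{\frac{d-1}{d-1+s}} .
\]
\end{theorem}

\paragraph{Construction of the adversarial instance:}
Let $P:=\lfloor\log_{16}(T/(4R))\rfloor\ge1$, $\delta:=(P+1)^{-1/m}$ and $r:=\delta^{1/s}$. Write vectors as $v=(v',v_d)\in\R^{d-1}\times\R$. The grid $\X\cap(r\mathbb Z^{d-1}\times\delta\mathbb Z)$ has at least $r^{1-d}/\delta=P+1$ points. List them as $z_1,z_2,\dots$, layer by layer in increasing order of the last coordinate, so that consecutive points are grid neighbors. A back-and-forth traversal does this. For $1\le j\le P$, with $v=x-z_j$, define
\[
f^{(j)}(x):=|v_d|+\frac\delta r|v'|,\qquad g^{(j)}(x):=\delta-v_d-|v'|^s .
\]
Each $f^{(j)}$ is convex, nonnegative and $2$-Lipschitz.

\begin{claim}\label{cl:ladder}
Each $g^{(j)}$ is $s$-regular and satisfies $(g^{(j)})^+\ge\delta-f^{(j)}$. For $i<j\le P+1$, we have $g^{(i)}(z_j)\le0$ and $f^{(i)}(z_j)\le(j-i)\delta$.
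\end{claim}

\begin{proof}
For vectors $u,w$, with $|u|^{s-2}u$ read as zero at $u=0$,
\[
|u+w|^s\le|u|^s+s|u|^{s-2}\ip{u}{w}+6|w|^s .
\]
If $|w|\le|u|$, this follows from the concavity of $t\mapsto t^{s/2}$ and the bound $|u|^{s-2}|w|^2\le|w|^s$. If $|w|>|u|$, it follows from $|u+w|^s\le4|w|^s$ and $s|u|^{s-1}|w|\le2|w|^s$. The resulting slopes of $g^{(j)}$, and its Lipschitz constant on $\X$, are at most $1+2\sqrt d\le G$. Since $GD^{1-s}\ge6$, the function is $s$-regular.

If $f^{(j)}(x)<\delta$, then $|v'|<r$. So $|v'|^s\le(\delta/r)|v'|$, and $g^{(j)}(x)\ge\delta-f^{(j)}(x)$. If $f^{(j)}(x)\ge\delta$, the bound on $(g^{(j)})^+$ is trivial.

For $i<j$, the vector $v=z_j-z_i$ has either $v_d\ge\delta$, or $v_d=0$ and $|v'|\ge r$. In both cases $g^{(i)}(z_j)\le0$. Finally, each grid step has length $\delta$ in the norm that defines the losses, so $f^{(i)}(z_j)\le(j-i)\delta$.
\end{proof}

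\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use $P$ phases, where phase $j$ has $L_j:=8^j\lceil R/\delta\rceil$ rounds. They fit in the horizon, because $1/\delta\le2^P$ and so $\sum_jL_j\le4R\,16^P\le T$. In any remaining rounds both functions are zero.

We build a fixed sequence one round at a time. The law of $x_t$ is determined by the functions chosen for earlier rounds. Throughout phase $j$ the loss is $f^{(j)}$. The constraint is $g^{(j)}$ in the first round of the phase with $\E f^{(j)}(x_t)\le\delta/2$, and it is zero in the other rounds.

Suppose that some phase $j$ has no such round. Complete the sequence after phase $j$ with zero functions. By Claim \ref{cl:ladder}, $z_j$ is then feasible, and the expected regret is at least
\[
\frac\delta2L_j-\sum_{i<j}(j-i)\delta L_i\ge\delta L_j\Big(\frac12-\sum_{k\ge1}k8^{-k}\Big)\ge\frac{\delta L_j}{4}\ge2R .
\]
This contradicts the regret guarantee. So every phase has such a round, and Claim \ref{cl:ladder} shows that its expected violation is at least $\delta/2$. The point $z_{P+1}$ satisfies all the constraints. The total expected violation is at least $P\delta/2\ge\frac14P^{1-1/m}$.
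\end{proof}

Two features of \cite{SS} are missing from Theorem \ref{thm:main}: determinism, and logarithmic regret for strongly convex losses. A single smooth constraint rules out each of them.

\begin{proposition}\label{prop:limits}
Let $\X=[-1,1]$, viewed as a segment in $\R^d$, and let $g_t(x)=1-x^2$ for all $t$.
\begin{enumerate}
\item Every deterministic learner has $\Reg_T+\CCV_T\ge T$ on some sequence of $1$-Lipschitz linear losses.
\item Every learner has $\E[\Reg_T+\frac12\CCV_T]=\Omega(\sqrt T)$ on some sequence of $1$-strongly convex, $2$-Lipschitz losses.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $S_T=\{-1,1\}$. For the first part, take $f_t(x)=\xi_tx$ with $\xi_t\in\{-1,1\}$ and $\xi_tx_t=|x_t|$. The benchmark has total loss at most zero, so $\Reg_T+\CCV_T\ge\sum_t(|x_t|+1-x_t^2)\ge T$.

For the second part, take $f_t(x)=\frac12(x-\xi_t)^2$ with independent uniform signs $\xi_t$. Then $\E[f_t(x_t)+\frac12g_t(x_t)]=1$, while the benchmark has total loss $T-|\sum_t\xi_t|$. Averaged over the signs, the quantity in the statement equals $\E|\sum_t\xi_t|=\Omega(\sqrt T)$.
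\end{proof}

\section{Conclusion and an Open Problem}\label{sec:concl}

In fixed dimension, optimal regret with sublogarithmic constraint violation requires only Lipschitz functions, a common feasible point and the ability to randomize. The minimax violation is $\Theta_d\big((\log T)^{(d-1)/(d-1+s)}\big)$. It is set by the order $s$ of one-sided smoothness of the constraints, and it is the same for convex and non-convex losses. Our algorithm needs $s$ as an input and works on a net of size $T^{O(d)}$, and we have not optimized the constant $C_d$. It is open whether the same rates can be reached with polynomially many calls, in $d$ and $T$, to an offline optimization oracle, as is possible without constraints \cite{SN}.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:chain}}\label{app:chain}

\begin{proof}
Let $Y_0$ consist of one point of $\X$. For $1\le i\le J$, let $Y_i$ be a maximal $2^{-i}$-separated subset of $\X$. Each $Y_i$ is a $2^{-i}$-net, and comparing volumes gives $k_i:=|Y_i|\le(1+2^{i+1})^d$. Set $Z:=Y_J$, and let $\pi_J$ be the identity on $Z$. Define $\pi_{i-1}(z)$ to be the point of $Y_{i-1}$ nearest to $\pi_i(z)$, with a fixed rule for ties. For $p\in\Delta(Z)$, let $p^i\in\Delta(Y_i)$ be its image under $\pi_i$.

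A $1$-Lipschitz function $f$ on $Z$ is a constant plus $\sum_{i=1}^J[f(\pi_iz)-f(\pi_{i-1}z)]$. The $i$-th term depends only on $\pi_iz$ and has absolute value at most $2^{1-i}$. Hence
\[
\ip{f}{p-q}\le\sum_{i=1}^J2^{1-i}\|p^i-q^i\|_1 .
\]
Put $\omega_i:=\sqrt{\log(1+k_i)}\le\sqrt{(i+3)d\log2}$, and define
\[
\Phi(p):=\sum_{i=1}^J\frac{2^{-i}}{\omega_i}\sum_{y\in Y_i}\psi_{k_i}(p^i(y)).
\]
By \eqref{eq:psi} and Jensen's inequality, $0\le\Phi\le\sum_i2^{-i}\omega_i\le\sqrt{5d\log2}\le2\sqrt d$.

We have $\psi_k''(u)=1/(u+1/k)$. For a distribution $u$ on $k$ points and any $v\in\R^k$, the Cauchy--Schwarz inequality gives $\sum_yv_y^2/(u_y+1/k)\ge\|v\|_1^2/2$. Taylor's formula then yields
\[
B_\Phi(q,p)\ge\sum_{i=1}^J\frac{2^{-i}}{4\omega_i}\|p^i-q^i\|_1^2 .
\]
Finally, $2x-\tau x^2/(4\omega)\le4\omega/\tau$ for all real $x$. Therefore
\[
\ip{f}{p-q}-\tau B_\Phi(q,p)\le\frac4\tau\sum_{i=1}^J2^{-i}\omega_i\le\frac{8\sqrt d}{\tau}. \qedhere
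\]
\end{proof}

\end{document}
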